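# Convergence or Chaos in Self-Consistent Wasserstein Repair: The Role of the Sigmoid

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-consistent Wasserstein repair alternates a minimum-distortion score repair with recomputation of sigmoid-smoothed capacity thresholds. Its known convergence guarantee requires weak feedback. We ask what happens under arbitrarily strong feedback and find that the answer depends on the shape of the sigmoid. For ordered quantile constraints and $p$ thresholds, the loop converges for every batch, policy, and starting point if and only if the derivative of the sigmoid is a Pólya frequency function of order $p$. Otherwise the same number of thresholds supports chaos and attracting cycles of any prescribed period. Logistic and probit smoothing therefore converge with any number of thresholds. Log-concavity is necessary and sufficient for two thresholds but does not suffice for three. Arctangent smoothing can cycle at every gain above one. The dichotomy also holds in finite time: over $n$ rounds, the lowest threshold produces at most $(n+1)^p$ acceptance histories in the first case, and can produce all $2^n$ in the second.

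## 1 Introduction

A triage system cuts a batch of scores at several thresholds. Quota rules refer to those thresholds, and the scores are repaired to satisfy the rules. The thresholds are then recomputed, which calls for another repair. To make this loop differentiable, one replaces each hard cutoff by a sigmoid. The choice of sigmoid looks like an implementation detail, but it determines whether the loop is guaranteed to settle.

Anonymous (2027) introduced this loop as *self-consistent Wasserstein repair* (SCWR). Given base scores $s$ and a feasible set $\mathcal K(d)$ indexed by the decision $d$, it is

$$P(s,d)=\arg\min_{q\in\mathcal K(d)}\tfrac12\|q-s\|_W^2,\qquad d^{t+1}=T(d^t):=\Theta(P(s,d^t)). \tag{1}$$

Fixed points of $T$ are equilibria. That paper defines a scalar threshold $\Theta$ through the logistic sigmoid and proves convergence when a product of Lipschitz constants is below one. It names triage boundaries as an application and leaves broader multidimensional rules to future work. We ask: *with several thresholds, which sigmoids make repeated repair converge however strong the feedback is?*

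The answer is a classical class. A density $\phi$ is a *Pólya frequency function of order $p$*, written $\mathrm{PF}_p$, if

$$\det[\phi(x_l-y_k)]_{k,l=1}^{r}\ge0\quad\text{whenever } r\le p,\ \ x_1<\dots<x_r,\ \ y_1<\dots<y_r. \tag{2}$$

We make three contributions. First, if the derivative of the sigmoid is $\mathrm{PF}_p$, every orbit of an ordered quota policy converges. No condition is placed on gain, temperature, batch size, or number of groups. Second, a single negative determinant in (2) yields a policy with chaotic dynamics, and policies with attracting cycles of any period. Third, the resulting characterization of convergence remains exact for affine constraints. It classifies the usual sigmoids by the number of thresholds they safely support.

## 2 Related Work and Positioning

Convergence results for decision-dependent constraints assume contraction (Wang et al., 2025; Anonymous, 2027). Recent guarantees for softmax feedback enlarge the contraction regime (Wang, 2026). For general performative problems, finding a stable point is PPAD-hard just beyond that regime (Anagnostides et al., 2026), so some structure is needed to go further.

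The use of sign changes to prove convergence is established in monotone dynamics (Smillie, 1984). The closest result is Corollary 4 of Alseidi et al. (2019), for $C^1$ maps whose averaged Jacobians have all minors strictly positive. Katz et al. (2020) allow oscillatory matrices, which are still nonsingular, and obtain convergence to periodic solutions. Weiss and Margaliot (2018) relax strictness in continuous time. The two discrete-time theorems do not cover repair, which is nonsmooth and loses rank when constraints become slack. Our limit-set argument follows theirs. We add a comparison principle for the projection and show that positivity of $\phi$ can replace strictness of the minors.

The main new ingredient is the converse. Placing complicated dynamics on an unordered invariant set is an idea of Smale (1976), and Smith (1998) studies the role of orientation for planar maps. Here the kernel is prescribed, and we must show that *every* kernel outside $\mathrm{PF}_p$ admits such a set. Pólya frequency functions are classically characterized by diminishing sign changes (Schoenberg, 1951; Karlin, 1968). We know of no earlier characterization by absence of cycles or chaos.

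Table 1: Convergence guarantees for the iteration.

| Result | Any gain | Nonsmooth, singular maps | Converse for every kernel |
|---|---|---|---|
| Contraction certificates | – | ✓ | – |
| Totally positive discrete-time systems | ✓ | – | – |
| This paper (ordered quotas) | ✓ | ✓ | ✓ |

## 3 Problem Setup

### 3.1 Scores and thresholds

A batch has $N$ slots, divided into groups, with positive weights $w_i$ summing to one. Let $\mathcal Q$ be the set of vectors in $[0,1]^N$ that are nondecreasing within each group, and let $s\in\mathcal Q$. For $q\in\mathcal Q$, the quantity $\|q-s\|_W^2=\sum_iw_i(q_i-s_i)^2$ is the groupwise squared Wasserstein cost.

A *sigmoid* is the distribution function $\Phi$ of a continuous, everywhere positive probability density $\phi$. Given a temperature $\tau>0$ and capacities $1>\alpha_1>\dots>\alpha_p>0$, the thresholds $\Theta_1(q)<\dots<\Theta_p(q)$ are defined by

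$$\sum_i w_i\,\Phi\!\left(\frac{q_i-\Theta_k(q)}{\tau}\right)=\alpha_k. \tag{3}$$

The map $\Theta$ is $C^1$. Row $k$ of $H=D\Theta(q)$ is the probability vector proportional to $\big(w_i\phi((q_i-\Theta_k(q))/\tau)\big)_i$.

### 3.2 Sign words

The *sign word* $\mathrm{sw}(v)$ of a vector or step function lists its signs from left to right, with zeros deleted and repeats merged. For example, $\mathrm{sw}(2,0,1,-3)=(+,-)$. Write $u\preceq u'$ if $u$ is a subsequence of $u'$. Since sign words alternate, this means that $u=u'$ or $u$ is shorter.

A matrix is *totally nonnegative* if all its minors are nonnegative. We use the variation-diminishing theorem (Karlin, 1968, Chapter 5; Pinkus, 2010, Chapter 3):

$$A\text{ totally nonnegative}\quad\Longrightarrow\quad \mathrm{sw}(Av)\preceq\mathrm{sw}(v)\ \text{ for all }v. \tag{4}$$

### 3.3 Ordered quota policies

A floor $q_i\ge b$ says that a given fraction of a group must score at least $b$. A cap $q_i\le b$ is the opposite rule.

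**Definition 1** (Ordered quota policy)**.** *Let $\mathcal D\subset\mathbb R^p$ be compact, and let the levels $b:\mathcal D\to\mathbb R^m$ be continuous. Let $\mathcal K(d)\subset\mathcal Q$ be defined by finitely many floors and caps, each at a constant or at a level $b_j(d)$. The policy is ordered if, for all $d,d'\in\mathcal D$:*

1. *$b_1(d)\le\dots\le b_m(d)$;*
2. *$\mathrm{sw}(b(d)-b(d'))\preceq\mathrm{sw}(d-d')$;*
3. *$\mathcal K(d)\ne\varnothing$ and $T(d)\in\mathcal D$.*

*An instance consists of a batch, a temperature, capacities, and an ordered quota policy.*

Condition 2 holds when higher levels track higher thresholds. That is, it holds if $b_j(d)=\psi_j(d_{k(j)})$, with $k(\cdot)$ and every $\psi_j$ nondecreasing. By (4), it also holds for affine levels $b^0+Sd$ with $S$ totally nonnegative, a case of the polyhedral SCWR model. Any level may be applied to any slots of any groups.

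## 4 Why Repeated Repair Cannot Add Sign Changes

Let $G_d(x)=\sum_iw_i\mathbf 1\{P_i(s,d)>x\}$ be the survival function of the repaired scores, pooled over groups. Groups can overtake one another as $d$ changes. Their pooled distribution nevertheless obeys a comparison principle.

**Proposition 1** (Crossings of repaired distributions)**.** *For an ordered quota policy, $P(s,\cdot)$ is continuous and $\mathrm{sw}(G_d-G_{d'})\preceq\mathrm{sw}(d-d')$.*

**Theorem 1** (Sign-word inequality)**.** *Let $\phi$ be $\mathrm{PF}_p$. In every instance with $p$ thresholds,*

$$\mathrm{sw}(T(d)-T(d'))\preceq\mathrm{sw}(d-d'). \tag{5}$$

*If $d\ne d'$ and $T(d)$, $T(d')$ have the same first coordinate, the left word is strictly shorter.*

In particular, the pattern of upward and downward threshold corrections can only simplify from one round to the next. All proofs appear in Appendix A.

## 5 Convergence without Contraction

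**Theorem 2** (Global convergence at any gain)**.** *Let $\phi$ be $\mathrm{PF}_p$. In every instance with $p$ thresholds and for every $d^0\in\mathcal D$, the pairs $(P(s,d^t),d^t)$ converge to an equilibrium. At any interior point where $T$ is differentiable, its Jacobian has only real nonnegative eigenvalues.*

The limit can depend on the start. For instance, with logistic smoothing, $N=p=1$, and $\alpha_1=1/2$, the map $T$ can be any continuous nondecreasing self-map of $[0,1]$.

The next bound allows an adversary to replace the batch and the policy in every round.

**Theorem 3** (Polynomially many histories)**.** *Let $\phi$ be $\mathrm{PF}_p$, and let $T^{(1)},\dots,T^{(n)}$ come from instances with a common domain $\mathcal D\subset\mathbb R^p$. Put $d^t=T^{(t)}(d^{t-1})$ and fix reals $x_1,\dots,x_n$. As $d^0$ ranges over $\mathcal D$, the history $(\mathbf 1\{x_t\ge d^t_1\})_{t=1}^n$ takes at most $\sum_{i=0}^p\binom ni\le(n+1)^p$ values.*

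## 6 Chaos outside the Pólya Class

Let $r$ be the least order for which $\phi$ is not $\mathrm{PF}_r$. Positivity gives $r\ge2$. We work at unit temperature with real scores. The substitution $x\mapsto\frac12+\tau x$ carries each bounded construction into $[0,1]$ for all small $\tau$, without changing gains.

### 6.1 A fold in the decision map

**Proposition 2** (Order-preserving sign reversal)**.** *There are $y_1<\dots<y_r$, points $z_1<\dots<z_{r-1}$, and a compact interval $I\subset(z_{r-1},\infty)$ with the following property. For $a(x)=(\phi(x-y_k))_{k=1}^r$, the determinant $\det[a(z_1),\dots,a(z_{r-1}),a(x)]$ has strictly opposite signs at the two endpoints of $I$.*

Thus moving only the top score reverses the orientation of the decision map. We next move the other scores so that the thresholds stay on a line. Put $e_k=(-1)^{r-k}$.

**Proposition 3** (Folded curve)**.** *There are $r$ weights, $r$ capacities, and $C^1$ maps $\gamma:I\to\mathbb R^r$ and $g:I\to\mathbb R$ such that*

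$$\Theta(\gamma(x))=y+g(x)\,e. \tag{6}$$

*Moreover:*

1. *the ranges $\gamma_1(I),\dots,\gamma_r(I)$ are disjoint and in increasing order;*
2. *$e_k\gamma_k'\ge0$ for all $k$, strictly wherever $g'\ne0$;*
3. *$g'$ has strictly opposite signs at the endpoints of $I$.*

### 6.2 From the fold to every period

For a continuous nondecreasing $h:\mathbb R\to I$, impose on slot $k$ the floor

$$b_k(d)=\gamma_k\big(h(e_k(d_k-y_k))\big). \tag{7}$$

Each floor is a nondecreasing function of its own threshold alone. Yet on the line $y+\mathbb Re$ the loop acts as $g\circ h$, and $g$ is not monotone.

Call a cycle *attracting* if every orbit starting in some neighborhood of it in $\mathbb R^p$ lands on it after finitely many rounds.

**Theorem 4** (Chaos and attracting cycles)**.** *Suppose $\phi$ is not $\mathrm{PF}_p$. For every sufficiently small $\tau$, the following instances with $p$ thresholds exist.*

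1. *One instance has cycles of every least period. For a suitable fixed score $x_t\equiv x$, it also produces all $2^n$ histories of Theorem 3, for every $n$.*
2. *For each $L\ge2$, some instance has an attracting cycle of least period $L$.*

*Each instance has one group, at most $p$ slots, floors of the form (7), and a box as its domain.*

These maps preserve the coordinatewise order on decisions. Monotonicity alone therefore cannot explain Theorem 2.

## 7 Affine Policies and the Classification

Two-cycles need no nonlinear levels, because constraints that become slack provide the saturation.

**Proposition 4** (Affine two-cycles)**.** *Take one group with $p$ slots and scores $0<s_1<\dots<s_p<1$, and let $H=D\Theta(s)$. Suppose $v\in\mathbb R^p$ and $\beta>0$ satisfy*

$$v_k\big(v_k+\beta(Hv)_k\big)<0\qquad(k=1,\dots,p). \tag{8}$$

*Then some instance with levels $b(d)=b^0+\beta d$ has an attracting two-cycle.*

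**Theorem 5** (Classification of sigmoids)**.** *For every sigmoid and every $p\ge1$, the following are equivalent:*

1. *$\phi$ is $\mathrm{PF}_p$;*
2. *every orbit of every instance with $p$ thresholds converges;*
3. *no instance with $p$ thresholds and affine levels has an attracting two-cycle;*
4. *no instance with $p$ thresholds has cycles of every period.*

## 8 Examples and Boundary Cases

### 8.1 Common sigmoids

Table 2: Largest number of thresholds for which convergence is guaranteed. Appendix A.10 verifies the entries.

| Sigmoid | Thresholds |
|---|---|
| Logistic, probit, Gumbel, Laplace | unlimited |
| $\phi\propto(ue^{-u})^{p-3/2}\mathbf 1_{u>0}$, convolved with a narrow Gaussian ($p\ge2$) | $p$ |
| $\phi\propto e^{-u^4}$ | 2 |
| Arctangent, softsign | 1 |

### 8.2 Cycles need not require large gain

Suppose the levels are $\beta$-Lipschitz in the maximum norm. The repair is nonexpansive in the levels by (9) below, and $H$ is row-stochastic. Hence every sigmoid gives a contraction when $\beta<1$.

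For the arctangent, $\phi(u)=1/(\pi(1+u^2))$, this constant is sharp. At unit temperature, take scores $(0,R)$, weights proportional to $(1/R,1)$, and the capacities that give thresholds $(-R,0)$. The rows of $H$ are proportional to $(\phi(R)/R,\phi(2R))$ and $(\phi(0)/R,\phi(R))$. As $R\to\infty$ they tend to $(0,1)$ and $(1,0)$. For any $\beta>1$, condition (8) therefore holds with $v=(-1,1)$ and large $R$.

### 8.3 Block means

Theorem 2 covers some block-mean constraints. Take one group and disjoint consecutive blocks, and bound the mean of block $j$ by $\psi_j(d_{k(j)})$ as in Section 3.3. Suppose the minimal blockwise shifts always remain in $\mathcal Q$. The repair then coincides with the ordered quota policy that pins slot $i$ to $P_i(s,d)$.

Pooling across blocks can destroy convergence, even with logistic smoothing. Take equal weights, $s=(0,0,0.7)$, $\alpha_1=1/6$, $\tau=0.02$, and $\mathcal D=[0.69,0.76]$. Impose

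$$q_1\ge b(d):=2d-1.375,\qquad q_2+q_3\ge0.8.$$

The repair is $(b,0.05,0.75)$ for $b\le0.05$, then $(b,b,0.8-b)$ for $0.05\le b\le0.1$, and $(b,b,0.7)$ for $b\ge0.1$. Substitution in (3) gives $q_3<\Theta(q)<q_3+0.001$. So $T$ maps each of $[0.69,0.71]$ and $[0.74,0.76]$ into the other.

## 9 Conclusion

For ordered quota policies, the number of thresholds a sigmoid safely supports equals its order of total positivity. Up to that number, repeated repair converges at any gain. One further threshold permits attracting cycles of every period and exponentially many histories. The logistic sigmoid used in SCWR is safe for all numbers of thresholds.

## Limitations

The results concern undamped iteration with smooth thresholds, and Theorem 2 gives no rate. The negative results are worst-case constructions. Long cycles and chaos use nonlinear levels, and we do not claim that the chaotic set attracts. The affine two-cycle is built on an invariant union of two balls; clipping its levels extends it to a box.

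## A Complete Proofs

### A.1 Proof of Proposition 1

Let $\ell_i(d)$ be the largest of $0$ and the floors on slots at or below $i$ in its group. Let $u_i(d)$ be the smallest of $1$ and the caps on slots at or above $i$ in its group. Both are nondecreasing within groups, and $\mathcal K(d)=\{q\in\mathcal Q:\ell(d)\le q\le u(d)\}$. The projection of $s$ onto the box $[\ell,u]$ is already nondecreasing within groups, so

$$P_i(s,d)=\min\{u_i(d),\max\{s_i,\ell_i(d)\}\}. \tag{9}$$

This is the clipping formula for quantile constraints; compare Il Idrissi et al. (2024). It gives continuity.

Formula (9) builds $P_i$ from levels and constants by maxima and minima. For fixed $x$, therefore, $G_d(x)$ is a nondecreasing function of the set $\{j:b_j(d)>x\}$. If $G_d(x)>G_{d'}(x)$, some $j$ must satisfy $b_j(d')\le x<b_j(d)$. If $G_d(x')<G_{d'}(x')$, some $j'$ must satisfy $b_{j'}(d)\le x'<b_{j'}(d')$.

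When $x<x'$, we get $b_j(d')<b_{j'}(d')$, so $j<j'$ by condition 1. When $x'<x$, we get $b_{j'}(d)<b_j(d)$, so $j'<j$. Every alternating sequence of signs of $G_d-G_{d'}$ thus appears, in the same order, in $b(d)-b(d')$. Condition 2 completes the proof. □

### A.2 Proof of Theorem 1

Put $y=T(d')$ and $f=G_d-G_{d'}$. We have

$$\sum_iw_i\Phi\!\left(\frac{P_i(s,d)-y_k}{\tau}\right)-\alpha_k=\frac1\tau\int f(x)\,\phi\!\left(\frac{x-y_k}{\tau}\right)dx. \tag{10}$$

The left side of (3) decreases strictly in the threshold. Hence (10) has the sign of the $k$th coordinate of $T(d)-T(d')$. If $f=0$, both claims follow.

Otherwise write $\mathrm{sw}(f)=\zeta\in\{\pm1\}^\ell$. Proposition 1 gives $\zeta\preceq\mathrm{sw}(d-d')$, so $\ell\le p$. Since $f$ is a right-continuous step function, we can split $\mathbb R$ into consecutive intervals $I_1,\dots,I_\ell$ on which $\zeta_jf$ is nonnegative with positive integral. Define

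$$A_{kj}=\frac1\tau\int_{I_j}|f(x)|\,\phi\!\left(\frac{x-y_k}{\tau}\right)dx>0.$$

By multilinearity, each minor of $A$ is an integral of determinants (2) against a nonnegative weight. So $A$ is totally nonnegative. The vector (10) equals $A\zeta$, and (4) gives $\mathrm{sw}(A\zeta)\preceq\zeta$. This proves (5).

For strictness, suppose that $(A\zeta)_1=0$ and $\mathrm{sw}(A\zeta)=\zeta$. Obtain $\zeta'$ by multiplying the first entry of $\zeta$ by $1-\delta$, with $\delta>0$ small. The nonzero entries of $A\zeta$ keep their signs in $A\zeta'$, and $(A\zeta')_1=-\delta A_{11}\zeta_1$. So $\mathrm{sw}(A\zeta')$ has length at least $\ell+1$, while $\mathrm{sw}(\zeta')$ has length $\ell$. This contradicts (4). □

### A.3 Proof of Theorem 2

By (5), the words $\mathrm{sw}(d^{t+1}-d^t)$ are nonincreasing and hence eventually constant. From then on, $d_1^{t+1}-d_1^t$ is zero or has the sign of the first letter. Thus $d_1^t$ is eventually monotone and converges.

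Let $\Omega$ be the set of limit points of the orbit. Continuity and compactness give $T(\Omega)=\Omega$, and all points of $\Omega$ have the same first coordinate. If $\Omega$ has more than one point, choose two whose difference has the longest sign word. They have distinct preimages in $\Omega$. By the strict part of Theorem 1, the difference of those preimages has a longer word, a contradiction. So the orbit converges. By continuity its limit is fixed and the repairs converge.

Now let $J=DT(d)$ at an interior point. For small $\delta>0$, the vector $T(d+\delta v)-T(d)$ has the signs of $Jv$ wherever $Jv$ is nonzero. Hence $\mathrm{sw}(Jv)\preceq\mathrm{sw}(v)$ for all $v$.

Suppose $Jz=\lambda z$ with $\lambda\notin[0,\infty)$, and scale the first nonzero entry of $z$ to one. The words of $J^t\operatorname{Re}z=\operatorname{Re}(\lambda^tz)$ are eventually constant. Their first letter is the sign of $\operatorname{Re}\lambda^t$ whenever that number is nonzero. It takes both signs infinitely often, a contradiction. □

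### A.4 Proof of Theorem 3

Suppose all binary patterns occur on some set of $p+1$ times. Choose two orbits that realize the two alternating patterns there. At these times, the first coordinate of their difference is nonzero and alternates in sign.

By (5), the corresponding $p+1$ nonempty words are nonincreasing. Consecutive ones have different first letters, so their lengths decrease strictly. This is impossible for lengths in $\{1,\dots,p\}$.

Sauer's lemma (1972) states that a subset of $\{0,1\}^n$ which realizes all patterns on no set of $p+1$ coordinates has at most $\sum_{i\le p}\binom ni$ elements. This is the claimed bound. □

### A.5 Proof of Proposition 2

**Both signs occur for one $y$.** For any increasing $y$, the vectors $a(x)$, $x\in\mathbb R$, span $\mathbb R^r$. Indeed, suppose $\sum_k\nu_k\phi(\cdot-y_k)=0$. The Fourier transform of $\phi$ is nonzero near the origin, so $\sum_k\nu_k\exp(-\mathrm i\omega y_k)$ vanishes there. This forces $\nu=0$.

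Let $Y^+$ and $Y^-$ be the sets of increasing $y$ for which $\det[a(x_1),\dots,a(x_r)]$ is positive, respectively negative, for some increasing $x$. They are open and cover the connected set of increasing $r$-tuples. The set $Y^-$ is nonempty by the choice of $r$.

To see that $Y^+$ is nonempty, draw $r$ independent uniform points from $[0,R]$ and sort them to get $y$. The expected sum of the off-diagonal entries of $[\phi(y_l-y_k)]$ is at most $r^2/R$. For large $R$, some choice makes this matrix strictly diagonally dominant with positive diagonal, so its determinant is positive. By connectedness, we can fix $y\in Y^+\cap Y^-$.

**A combination with $r$ sign changes.** This step is a standard fact about weak Chebyshev spaces (Jones and Karlovitz, 1970); we include the argument. Take two bases of vectors $a(x)$ whose determinants, with columns in increasing order of $x$, have opposite signs. Pass from one to the other through bases, exchanging one vector at a time. Some two consecutive bases have opposite signs, and together they use points $\xi_0<\dots<\xi_r$.

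Let $D_j$ be the minor of $[a(\xi_0),\dots,a(\xi_r)]$ that omits $\xi_j$. The kernel of this matrix is spanned by $((-1)^jD_j)_j$. Since the $D_j$ take both signs, there are $u_j>0$ with $\sum_ju_jD_j=0$. Then $((-1)^ju_j)_j$ is orthogonal to the kernel and lies in the row space. So some $\nu$ satisfies

$$(-1)^j\langle\nu,a(\xi_j)\rangle>0\qquad(j=0,\dots,r).$$

For $j=1,\dots,r-1$, choose $z_j\in(\xi_{j-1},\xi_j)$ with $\langle\nu,a(z_j)\rangle=0$.

**The vectors $a(z_j)$ are independent.** Otherwise, for some $1\le m\le r-2$, the first $m$ are independent and $a(z_{m+1})=\sum_{j\le m}\lambda_ja(z_j)$.

Let $\xi$ be $\xi_m$ or $\xi_{m+1}$. Since $a(\xi)\notin\nu^\perp$, there are $m+1$ rows on which $\Delta=\det[a(z_1),\dots,a(z_m),a(\xi)]$ is nonzero. Because $\phi$ is $\mathrm{PF}_{r-1}$, we have $\Delta>0$. On the same rows, with a hat marking an omitted column,

$$\det[a(z_1),\dots,\widehat{a(z_j)},\dots,a(z_{m+1}),a(\xi)]=(-1)^{m-j}\lambda_j\Delta\qquad(j\le m).$$

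For $\xi=\xi_{m+1}$ the columns are in increasing order, so $(-1)^{m-j}\lambda_j\ge0$. For $\xi=\xi_m$ only the last two are reversed, so $(-1)^{m-j}\lambda_j\le0$. Hence every $\lambda_j$ vanishes and $a(z_{m+1})=0$, contradicting $\phi>0$.

The vectors $a(z_j)$ therefore span $\nu^\perp$. It follows that $\det[a(z_1),\dots,a(z_{r-1}),a(x)]$ is a fixed nonzero multiple of $\langle\nu,a(x)\rangle$. Take $I=[\xi_{r-1},\xi_r]$. □

### A.6 Proof of Proposition 3

Use weights proportional to $\mu=(1,\dots,1,\varepsilon)$ and capacities

$$\alpha_k=\frac{1}{r-1+\varepsilon}\sum_{j<r}\Phi(z_j-y_k).$$

These lie in $(0,1)$ and decrease strictly in $k$. Set $\gamma_r=x$. Equation (6) becomes a system for $(\gamma_1,\dots,\gamma_{r-1},g)$:

$$\sum_{l=1}^r\mu_l\Phi(\gamma_l-y_k-ge_k)=\sum_{j<r}\Phi(z_j-y_k)\qquad(k=1,\dots,r). \tag{11}$$

Write $A_{kl}=\phi(\gamma_l-y_k-ge_k)$ and $c_k=\sum_l\mu_lA_{kl}>0$, and let $\tilde c=(c_ke_k)_k$. Let $M_{kl}$ be the minor of $A$ that omits row $k$ and column $l$, and put $m_l=\sum_kc_kM_{kl}$. Whenever $\gamma$ and $y+ge$ are increasing, the $\mathrm{PF}_{r-1}$ property gives $M_{kl}\ge0$.

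At $\varepsilon=0$, the point $(z,0)$ solves (11) for every $x\in I$. The derivative in the unknowns consists of the first $r-1$ columns of $A$, followed by $-\tilde c$. Expanding along the last column gives determinant $-m_r$. This is nonzero because the $a(z_j)$ are independent.

By the implicit function theorem and compactness of $I$, for small $\varepsilon>0$ there is a $C^1$ solution on $I$, and it tends uniformly to $(z,0)$ as $\varepsilon\to0$. Fix $\varepsilon$ so small that property 1 holds, $y+ge$ is increasing, $m_r>0$, and $\det A$ has opposite signs at the endpoints of $I$. The last requirement can be met by Proposition 2.

Differentiating (11) in $x$ shows that $((\mu_l\gamma_l')_l,\,g')$ lies in the kernel of $[A,-\tilde c]$. This matrix has rank $r$, since $m_r>0$. Its kernel is spanned by $(\operatorname{adj}(A)\tilde c,\,\det A)$, and

$$(\operatorname{adj}(A)\tilde c)_l=\sum_k(-1)^{k+l}M_{kl}c_ke_k=e_lm_l.$$

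Normalizing by $\mu_r\gamma_r'=\varepsilon$ gives

$$\mu_l\gamma_l'=\varepsilon\,e_l\frac{m_l}{m_r},\qquad g'=\varepsilon\,\frac{\det A}{m_r}.$$

This proves property 3 and the weak inequalities in property 2. If $g'\ne0$, then $A$ is invertible. Each column then has a nonzero cofactor, so every $m_l$ is positive. □

### A.7 Proof of Theorem 4

It suffices to use $r\le p$ thresholds. We may append $p-r$ thresholds with smaller capacities, on which no level depends. Their next values are functions of the first $r$ coordinates, so least periods, attraction, and histories are preserved.

**The invariant line.** Take the weights and capacities of Proposition 3, base scores $s_k=\min_I\gamma_k$, and floors (7). Let $\mathcal D$ be a box whose interior contains $\Theta(\prod_k\gamma_k(I))$.

If $e_k=1$, then $b_k$ is a composition of nondecreasing functions of $d_k$. If $e_k=-1$, both $\gamma_k$ and $d_k\mapsto h(y_k-d_k)$ are nonincreasing. So $b_k$ is nondecreasing in either case. By property 1 the levels are ordered and $P(s,d)=b(d)$. This is therefore an ordered quota policy, and (6) gives

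$$T(y+\theta e)=y+F(\theta)e,\qquad F=g\circ h.$$

**Every period.** By property 3 there are $x_1<x_2<x_3$ in $I$ with $g(x_1)=g(x_3)\ne g(x_2)$. Let $\theta_-<\theta_+$ be these two values of $g$. Let $h$ be the increasing affine bijection from $[\theta_-,\theta_+]$ onto $[x_1,x_3]$, extended by constants, and put $\theta_0=h^{-1}(x_2)$.

Suppose $g(x_2)=\theta_+$; the other case is its mirror image. Then $F(\theta_-)=F(\theta_+)=\theta_-$ and $F(\theta_0)=\theta_+$. Choose $\theta\in(\theta_-,\theta_0)$ with $F(\theta)=\theta_0$. It satisfies

$$F^3(\theta)<\theta<F(\theta)<F^2(\theta).$$

By Li and Yorke (1975, Theorem 1), a continuous interval map with such a point has cycles of every least period and an uncountable scrambled set.

**Every history.** The image under $F$ of each of $(\theta_-,\theta_0)$ and $(\theta_0,\theta_+)$ contains both intervals. Choosing preimages backward realizes any finite sequence of visits to them. The first threshold is $y_1+e_1\theta$, so comparison with $x=y_1+e_1\theta_0$ identifies the interval visited. All $2^n$ histories occur.

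**Attraction.** Take a cycle $\theta_1,\dots,\theta_L$ of $F$ with least period $L$. Replace $h$ by a continuous nondecreasing map into $I$ that equals $h(\theta_i)$ on a neighborhood of each $\theta_i$. The cycle persists. Every level (7) is now constant on a full neighborhood of each point $y+\theta_ie$. So $T$ is constant there, and the cycle is attracting. □

### A.8 Proof of Proposition 4

Put $y=\Theta(s)$ and, for small $\eta>0$, set $b(d)=s+\eta v+\beta(d-y)$. Impose $b_k$ on slot $k$ as a floor if $v_k>0$ and as a cap if $v_k<0$. On a neighborhood of $y$ that does not depend on small $\eta$, the levels are close to $s$. They are then ordered, and the repair clips each slot separately.

At $y$ the repair is $s+\eta v$. Hence $y':=T(y)=y+\eta Hv+o(\eta)$, which differs from $y$ by (8). Also

$$v_k\big(b_k(y')-s_k\big)=\eta\,v_k\big(v_k+\beta(Hv)_k\big)+o(\eta)<0.$$

So $s$ satisfies every constraint strictly near $y'$, and $T\equiv y$ on a small closed ball $B'$ around $y'$. Choose a small closed ball $B$ around $y$ with $T(B)\subset B'$, and take $\mathcal D=B\cup B'$. Then $\{y,y'\}$ is an attracting two-cycle. □

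### A.9 Proof of Theorem 5

Statement 1 implies statement 2 by Theorem 2, and statement 2 implies statements 3 and 4.

Suppose statement 1 fails. Theorem 4 shows that statement 4 fails. In Proposition 3, choose $x$ with $g'(x)<0$, and put $s=\gamma(x)$ and $v=\gamma'(x)$. Differentiating (6) gives $Hv=g'(x)e$, while $e_kv_k>0$. Thus $v_k(Hv)_k<0$ for every $k$, and (8) holds for large $\beta$. Rescale into $(0,1)$, apply Proposition 4 with $r$ thresholds, and append thresholds as in A.7. So statement 3 fails. □

### A.10 Entries of Table 2

By Schoenberg (1951), a density is $\mathrm{PF}_p$ for all $p$ if the reciprocal of its two-sided Laplace transform is an entire function of Laguerre–Pólya class. For the first row these reciprocals are $\sin(\pi z)/(\pi z)$, $\exp(-z^2/2)$, $1/\Gamma(1+z)$, and $1-z^2$, all in that class.

The function $(ue^{-u})^a\mathbf 1_{u>0}$ satisfies (2) when $a\ge p-2$. It fails the condition of order $p+1$ for noninteger $a\in(0,p-1)$. These results are due to Karlin and Khare, respectively (Khare, 2020, Theorems 1.2 and 1.7). Take $a=p-3/2$. Gaussian convolution makes the function positive and preserves (2) by the integral Cauchy–Binet formula. A sufficiently narrow Gaussian also preserves a negative minor, by uniform convergence.

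For positive continuous densities, $\mathrm{PF}_2$ is equivalent to log-concavity (Schoenberg, 1951). This excludes the arctangent and softsign, whose densities have polynomial tails, and includes $e^{-u^4}$. For the latter, take $x=y=(-\delta,0,\delta)$ in (2). Up to a positive factor the determinant is

$$\big(1-e^{-16\delta^4}\big)\big(1+e^{-16\delta^4}-2e^{-2\delta^4}\big)=-192\,\delta^8+O(\delta^{12}),$$

which is negative for small $\delta$. So this density is not $\mathrm{PF}_3$. □
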